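# A SHORT PROOF OF YUAN'S CONVERGENCE THEOREM FOR NONSMOOTH TRUST REGION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

Yuan (1985) studied trust region algorithms for minimizing $h(f(x))$, with $h$ finite and convex and $f$ continuously differentiable. He proved that a bounded sequence of iterates has a stationary accumulation point if the model matrices $B_k$ grow at most linearly or, more generally, if $\sum_k 1/(1+\max_{i\le k}\|B_i\|)$ diverges. We give a short proof under the general condition. One inequality for the slope of the model replaces the separate estimates of predicted reduction and step length, and a decreasing merit function replaces Powell's counting lemma.

*Key words:* Trust Region Algorithms, Composite Optimization, Unbounded Hessian Approximations, Merit Functions.

## 1. Introduction

Convergence of trust region algorithms with unbounded model matrices was established by Powell [8, 10] for smooth functions and by Yuan [13] for composite functions. Later treatments include Grapiglia, Yuan and Yuan [7], Diouane, Habiboullah and Orban [5], Dao, Phan and Roberts [4], and Rieussec and Bastin [11]. We consider Yuan's problem

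$$\min_{x\in\mathbb R^n} F(x)\equiv h(f(x)), \tag{1.1}$$

in which $h:\mathbb R^m\to\mathbb R$ is convex and $f:\mathbb R^n\to\mathbb R^m$ has a continuous Jacobian $J(x)$.

The algorithms of [13] are as follows. Fix any norm on $\mathbb R^n$ and constants

$$c_1\ge1,\qquad 0<c_2<1,\qquad 0<c_3\le c_4<1,\qquad \bar\Delta>0.$$

Iteration $k$ $(k=1,2,\dots)$ starts from a point $x_k$, a radius $\Delta_k>0$ and a symmetric matrix $B_k$. Put

$$\ell_k(d)=h(f(x_k)+J(x_k)d),\qquad \phi_k(d)=\ell_k(d)+\tfrac12 d^{\mathrm T}B_kd, \tag{1.2}$$

and let $d_k$ minimize $\phi_k$ over $\|d\|\le\Delta_k$. The next point is $x_{k+1}=x_k+d_k$ if $F(x_k+d_k)<F(x_k)$, and $x_{k+1}=x_k$ otherwise. We call the iteration *successful* if

$$F(x_k)-F(x_{k+1})\ge c_2[F(x_k)-\phi_k(d_k)]. \tag{1.3}$$

The next radius is any positive number such that

$$\|d_k\|\le\Delta_{k+1}\le\min\{c_1\Delta_k,\bar\Delta\}\quad\text{if the iteration is successful}, \tag{1.4}$$

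$$c_3\|d_k\|\le\Delta_{k+1}\le c_4\Delta_k\quad\text{otherwise}. \tag{1.5}$$

Fletcher [6] obtained a stationary accumulation point for an algorithm of this kind when $\{x_k\}$ and $\{B_k\}$ are bounded. Yuan [13, Theorems 3.1 and 3.5] relaxed the bound on the matrices to either of

$$\|B_k\|\le c_5+c_6\sum_{i=1}^k\Delta_i,\qquad\qquad \|B_k\|\le c_7+c_8k, \tag{1.6}$$

where $c_5,\dots,c_8$ are constants. He noted in [13, Section 4] that it is enough to have Powell's condition

$$\sum_{k=1}^\infty \frac1{M_k}=\infty,\qquad\text{where } M_k=1+\max_{i\le k}\|B_i\|. \tag{1.7}$$

We prove the theorem in this strongest form. The choice of matrix norm does not affect (1.7), and we use $\|B\|=\max\{|u^{\mathrm T}Bv|:\|u\|,\|v\|\le1\}$.

Like Powell and Yuan, we argue by contradiction and bound $\Delta_k$ below by a multiple of $1/M_k$. The simplification lies in how that bound is obtained and how it is used. Section 4 compares the proofs and identifies the borrowed ideas.

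As in [13], we assume throughout that $\{x_k\}$ is bounded. Then $\{F(x_k)\}$ is bounded, so Yuan's further assumption that $h$ is bounded below is not needed. We quote only two results, both about finite convex functions on $\mathbb R^m$. Such a function is Lipschitz on bounded sets [12, Theorem 10.4], and its directional derivative is $h'(y;v)=\max_{\lambda\in\partial h(y)}\lambda^{\mathrm T}v$ [12, Theorem 23.4].

Since $f(x_k)$ and $J(x_k)$ are bounded, the first result gives a constant $L>0$, independent of $k$, with

$$|\ell_k(d)-\ell_k(d')|\le L\|d-d'\|\quad\text{for }\|d\|,\|d'\|\le2. \tag{1.8}$$

Since $J$ is uniformly continuous on bounded sets, $f(x_k+d)-f(x_k)-J(x_k)d=o(\|d\|)$ uniformly in $k$. The Lipschitz property of $h$ therefore also gives

$$F(x_k+d)-\ell_k(d)=o(\|d\|)\quad\text{as } d\to0,\text{ uniformly in }k. \tag{1.9}$$

## 2. Stationary points

A point $x^*$ is *stationary* if

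$$\max_{\lambda\in\partial h(f(x^*))}\lambda^{\mathrm T}J(x^*)d\ge0\quad\text{for all }d\in\mathbb R^n. \tag{2.1}$$

We use Yuan's measure of stationarity,

$$\psi_k=F(x_k)-\min_{\|d\|\le1}\ell_k(d)\ge0. \tag{2.2}$$

If $\liminf\psi_k=0$, then $\{x_k\}$ has a stationary accumulation point. Indeed, take a subsequence along which $\psi_k\to0$ and $x_k\to x^*$. Passing to the limit in $\ell_k(d)\ge F(x_k)-\psi_k$ gives $h(f(x^*)+J(x^*)d)\ge h(f(x^*))$ for $\|d\|\le1$. Hence $h'(f(x^*);J(x^*)d)\ge0$ for every $d$, which is (2.1).

The following lemma describes an iteration at which $\psi_k$ is not small.

**Lemma 2.1.** *Under the assumptions of Section 1 on $h$, $f$ and $\{x_k\}$, for every $\delta>0$ there is an $\varepsilon>0$ such that each iteration with $\psi_k\ge2\delta$ satisfies*

$$F(x_k)-\phi_k(d_k)\ge\delta\min\{\Delta_k,\ \varepsilon/M_k\}, \tag{2.3}$$

$$\Delta_{k+1}\ge\min\{\Delta_k,\ c_3\varepsilon/M_k\}. \tag{2.4}$$

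**Proof.** Choose $\varepsilon\in(0,1]$ so small that $2(L+1)\varepsilon\le\delta$ and that, for all $k$,

$$F(x_k+d)\le\phi_k(d)+(1-c_2)\delta\|d\|\quad\text{if }\|d\|\le\varepsilon/M_k. \tag{2.5}$$

This is possible by (1.9), because such vectors $d$ satisfy $\|d\|\le\varepsilon$ and $|d^{\mathrm T}B_kd|\le\varepsilon\|d\|$.

Let $\psi_k\ge2\delta$ and write $r=\varepsilon/M_k\le1$. Take $u$ with $\|u\|\le1$ and $\ell_k(u)-\ell_k(0)\le-2\delta$. For $\|d\|\le r$ and $0\le t\le r$, the convexity of $\ell_k$ and then (1.8) give

$$\begin{aligned}
\phi_k(d+tu)-\phi_k(d)&\le t\,[\ell_k(d+u)-\ell_k(d)]+t\,u^{\mathrm T}B_k(d+\tfrac12tu)\\
&\le t\,[-2\delta+2Lr+2M_kr]\ \le\ -\delta t.
\end{aligned} \tag{2.6}$$

Taking $d=0$ and $t=\min\{\Delta_k,r\}$ proves (2.3), since $tu$ is feasible and $\phi_k(0)=F(x_k)$.

If $\|d_k\|>r$, then either update rule gives $\Delta_{k+1}\ge c_3r$, and (2.4) holds. Suppose that $\|d_k\|\le r$. Then $\|d_k\|=\Delta_k$, for otherwise $d_k+tu$ would be feasible for small $t>0$ and, by (2.6), better than $d_k$. Thus (2.3) reads $F(x_k)-\phi_k(d_k)\ge\delta\|d_k\|>0$, and (2.5) yields

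$$F(x_k)-F(x_k+d_k)\ge F(x_k)-\phi_k(d_k)-(1-c_2)\delta\|d_k\|\ge c_2[F(x_k)-\phi_k(d_k)]>0.$$

So the step is accepted, the iteration is successful, and $\Delta_{k+1}\ge\|d_k\|=\Delta_k$. □

## 3. Bounds for $B_k$

We treat (1.7) first and obtain both bounds in (1.6) as special cases.

**Theorem 3.1** (Yuan). *Let $h:\mathbb R^m\to\mathbb R$ be convex and $f:\mathbb R^n\to\mathbb R^m$ continuously differentiable. If the sequence $\{x_k\}$ generated as in Section 1 is bounded and (1.7) holds, then $\liminf\psi_k=0$, and $\{x_k\}$ has a stationary accumulation point.*

**Proof.** By Section 2 it suffices to prove the first assertion. Suppose instead that there are $\delta>0$ and $K$ with $\psi_k\ge2\delta$ for all $k\ge K$. Take $\varepsilon$ from Lemma 2.1 and put

$$a_k=c/M_k,\qquad c=\min\{c_3\varepsilon,\Delta_K\}.$$

The sequence $\{a_k\}$ is nonincreasing, and $a_K\le\Delta_K$. By (2.4), $a_k\le\Delta_k$ implies $a_k\le\Delta_{k+1}$ when $k\ge K$. Hence, by induction,

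$$a_k\le\Delta_k\quad\text{and}\quad a_{k+1}\le a_k\le\Delta_{k+1}\qquad(k\ge K). \tag{3.1}$$

With $C=\log(c_1/c_4)/(c_2\delta)>0$, we have

$$a_k\log\frac{\Delta_{k+1}}{c_4\Delta_k}\le C\,[F(x_k)-F(x_{k+1})]\qquad(k\ge K). \tag{3.2}$$

Indeed, at an unsuccessful iteration the left side is nonpositive by (1.5), and the right side is nonnegative. At a successful iteration the left side is at most $a_k\log(c_1/c_4)$ by (1.4), while $F(x_k)-F(x_{k+1})\ge c_2\delta a_k$ by (1.3), (2.3) and (3.1).

Now define

$$V_k=a_k\Big(1+\log\frac{\Delta_k}{a_k}\Big)\qquad(k\ge K), \tag{3.3}$$

which is positive by (3.1). The function $a\mapsto a(1+\log(\Delta/a))$ has derivative $\log(\Delta/a)$, so it increases on $(0,\Delta]$. Therefore (3.1) gives

$$V_{k+1}\le a_k\Big(1+\log\frac{\Delta_{k+1}}{a_k}\Big)=V_k+a_k\log\frac{\Delta_{k+1}}{\Delta_k}.$$

Combining this with (3.2), we obtain

$$CF(x_{k+1})+V_{k+1}\le CF(x_k)+V_k-\frac{c\log(1/c_4)}{M_k}\qquad(k\ge K). \tag{3.4}$$

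By (1.7), $CF(x_k)+V_k\to-\infty$. This is impossible, because $F(x_k)$ is bounded and $V_k>0$. □

**Corollary 3.2.** *In Theorem 3.1, condition (1.7) may be replaced by the assumption that one of the two bounds in (1.6) holds for all $k$.*

**Proof.** Rules (1.4) and (1.5) imply $\Delta_k\le\max\{\Delta_1,\bar\Delta\}$. So either bound gives $M_k=O(k)$, and (1.7) follows. □

## 4. Discussions

Yuan's proof estimates the predicted reduction and the length of an interior step by two separate calculations [13, Lemmas 2.2 and 3.2]. It then combines them in an induction with three cases [13, Lemma 3.3]. Here both estimates come from (2.6), applied at $d=0$ and at $d=d_k$, and the induction reduces to (3.1). The idea of testing an interior solution against a minimizer of the linearized problem is taken from [13, Lemma 3.2], where it is credited to Powell [9].

The larger saving concerns the unsuccessful iterations. Yuan passes from the convergence of $\sum1/M_k$ over successful iterations to its convergence over all iterations by a lemma of Powell [10]. That argument chooses an integer $p$ with $c_1c_4^{p-1}<1$ and divides the indices according to whether at least a fraction $1/p$ of the iterations so far were successful. One class is bounded by a geometric series. The other needs a comparison of sums, for which [13] refers to [10].

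This remains the method in the recent work known to us. The division is carried out in [4, Lemmas 3.12 and 3.13], following [5]. Powell's lemma is quoted in [11, Lemma 3.3], which also records its appearance in [7]. Inequality (3.4) removes the division and both estimates, because it holds at every iteration from $K$ onwards.

The merit function has two antecedents. Sums of the objective and a multiple of $\Delta_k^2$ are used for stochastic trust region methods [1, 3]. Taking logarithms of the radii is the usual way to compare the numbers of successful and unsuccessful iterations [2, Lemma 2.3.1]. The function (3.3) allows that comparison to carry the varying weights $1/M_k$, since an increase in $M_k$ can only lower $V_k$. We have not seen it used for this purpose before.
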